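\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\begin{document}

\title{Pruning and Sparsification Errors Multiply: Matching Convergence Bounds for Lightweight Personalized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan et al.\ proposed a personalized federated learning algorithm that keeps a random fraction $r$ of each client's personal weights and uploads a random fraction $k$ of its shared gradient. Their convergence bound is the sum of a pruning term and a sparsification term. We show that the two effects multiply. For step size $\eta$, smoothness $L$ and weight radius $M$, mild pruning creates a worst-case error floor of order $\min\{L^2M^2,\,LM^2(1-r)/(\eta k)\}$. We prove an upper bound for client-specific, time-varying rates and non-IID data, without bounded gradients or Lipschitz losses. For every profile of constant rates we prove a lower bound that matches it up to an absolute constant, under explicit conditions on the problem parameters. The key example is one six-dimensional loss, common to all clients, on which pruning keeps the shared weights moving indefinitely. It follows that no bound that is additive in the two rates can be tight. The analysis also corrects the original theorem, whose right-hand side can be negative.
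\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}

Mobile devices that take part in federated learning (FL) hold different data and have little bandwidth or computing power. Tan, Zhang, Guo, Chang and Quek \cite{tan} address these constraints by splitting the model into shared base layers and private personalization layers. They sparsify the gradients of the former and prune the weights of the latter. The rates are then chosen by minimizing a convergence bound, so the form of that bound decides how resources are spent.

Suppose that all clients use the same rates $k$ and $r$. The main theorem of \cite{tan} bounds the average squared gradient norm of the clients by $O(1/(\eta T))$ plus the floor
\begin{equation}\label{eq:old}
\frac{2L_1M\sqrt{1-r}}{\eta}+3\sigma^2+\big[1+L\eta-(3-L\eta)k\big]G^2 .
\end{equation}
Here $L_1$ is a Lipschitz constant of the losses, and $\sigma^2$ and $G^2$ bound the variance and second moment of the stochastic gradients. The floor \eqref{eq:old} does not tend to zero with $\eta$ when compression is switched off. It can also be negative, so the theorem needs a correction (Remark~\ref{rem:old}). Finally, it comes with no lower bound, and so it leaves open whether the two errors really add.

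We determine the worst case of the same algorithm. Our contributions are as follows.
\begin{itemize}
\item Theorem~\ref{thm:upper} is an upper bound for arbitrary rate schedules, under weaker assumptions than those of \cite{tan}. For mild pruning it is linear in $1-r$ instead of $\sqrt{1-r}$. Without pruning and with equal rates, its floor tends to zero with $\eta$, for every $k>0$.
\item Theorem~\ref{thm:lower} shows that, for constant client-specific rates, every term of this bound is necessary. This includes a term in which the pruning error is divided by the sparsification rate. That term persists under Top-$k$ selection and when the clients' gradients nearly agree (Proposition~\ref{prop:robust}).
\item Theorem~\ref{thm:held} shows that the budgets themselves do not force this loss. A variant that holds its masks and rescales its uploads has a floor of order $L^2M^2(1-r)$, whatever the value of $k$, if $r$ is bounded away from zero.
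\end{itemize}

\subsection{Related Works}
\subsubsection{Compression of gradients and weights}
Gradient compression alone is well understood. Error feedback restores convergence \cite{stich,fatkhullin}, and He et al.\ \cite{he} gave nearly matching complexity bounds. Aggregating with unintended weights causes the objective inconsistency studied by Wang et al.\ \cite{wang}, and our term $\delta^2H^2$ below is an instance of it.

For pruning, Lin et al.\ \cite{lin} obtained a nonconvex floor equal to a constant times $L^2$ times the mean squared pruning error, using a dense copy of the weights. Masks that stay fixed for several steps were analyzed in \cite{huang,zhou,deng}. The algorithm of \cite{tan} differs in that it overwrites the weights in every round. The closest analysis of such an update is that of Khaled and Richt\'arik \cite{khaled}. For one strongly convex loss and an unbiased compressor, they bounded the limiting error by a quantity that grows as the compression variance divided by the step size. Our term $(1-r)/\eta$ is its nonconvex counterpart.

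\subsubsection{Personalized federated learning}
The split into base and personalization layers appears in \cite{fedper}. Pillutla et al.\ \cite{pillutla} proved nonconvex guarantees for it, and Chen et al.\ \cite{chen} sharpened them. We use their stationarity measure. Neither analysis includes pruning or sparsification.

\subsubsection{Dynamics with two time scales}
Sparsification without rescaling makes the base layers slower than the personal ones. Noise in a fast variable is known to harm a slow one in stochastic approximation \cite{han} and in min-max optimization \cite{ha}. The idea of our main example comes from ratchet models of molecular motors \cite{julicher}, in which random changes of internal state produce directed motion.

\subsubsection{Summary}
To our knowledge, earlier work gives neither the joint dependence on the two rates nor a lower bound for this algorithm. Section~II states the model. Section~III proves the bounds and draws their consequences. Section~IV gives extensions and open cases, and Section~V concludes.

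\section{System Model}
\subsection{Personalized Federated Learning Model}
There are $N$ clients with weights $\gamma_n>0$ that sum to one. We write $\gamma(S)=\sum_{n\in S}\gamma_n$. Client $n$ has a loss $F_n(u,v_n)$, where $u\in\R^{d^{\tt B}}$ holds the base layers and $v_n\in\R^{d^{\tt P}}$ holds its personalization layers. The objective is $F=\sum_n\gamma_nF_n(u,v_n)$. The initial point $(u_1,v_{1,1},\dots,v_{N,1})$ is fixed.

\subsection{Gradient Sparsification and Model Pruning}
In round $t$, client $n$ draws binary masks $\mathbf r_{n,t}$ and $\mathbf k_{n,t}$ uniformly among those with $r_{n,t}d^{\tt P}$ and $k_{n,t}d^{\tt B}$ ones. The rates are deterministic. The masks are independent of each other, of the past and of the data samples. We put $q_{n,t}=1-r_{n,t}$.

\medskip
\noindent\textbf{Algorithm 1} (Tan et al.\ \cite{tan}). For $t=1,2,\dots$, client $n$ sets $\hat v_{n,t}=\mathbf r_{n,t}\odot v_{n,t}$ and computes a stochastic gradient $(g^{\tt B}_{n,t},g^{\tt P}_{n,t})$ at $(u_t,\hat v_{n,t})$. The updates are
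\[
v_{n,t+1}=\hat v_{n,t}-\eta g^{\tt P}_{n,t},\qquad
u_{t+1}=u_t-\eta D_t,\qquad
D_t=\sum_n\gamma_n\,\mathbf k_{n,t}\odot g^{\tt B}_{n,t}.
\]

\begin{table}[ht]
\caption{Main Notations}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$a_{n,t}=\nabla_uF_n(u_t,\hat v_{n,t})$, \ $a_t=\sum_n\gamma_na_{n,t}$ & base gradients\\
$b_{n,t}=\nabla_vF_n(u_t,\hat v_{n,t})$ & personal gradients\\
$B_t=\E\|a_t\|^2$, \ $P_t=\sum_n\gamma_n\E\|b_{n,t}\|^2$ & stationarity errors\\
$\bar k_t=\sum_n\gamma_nk_{n,t}$, \ $\bar k=\frac1T\sum_{t=1}^T\bar k_t$ & mean rates (we assume $\bar k_t>0$)\\
$p_{n,t}=\gamma_nk_{n,t}/\bar k_t$ & effective aggregation weights\\
$\delta_t=\frac12\sum_n|p_{n,t}-\gamma_n|$ & imbalance of the rates\\
$\rms{X}=(\E\|X\|^2)^{1/2}$ & root mean square norm\\
\bottomrule
\end{tabular}
\end{table}

With the notation of Table~\ref{tab}, we measure convergence by
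\[
\G_T=\frac1T\sum_{t=1}^T\Big(\frac{\bar k_t}{\bar k}B_t+P_t\Big).
\]
When $\bar k_t$ is constant, this is the usual measure for partial personalization \cite{pillutla,chen}. The quantity averaged in \cite{tan} is
\begin{equation}\label{eq:criteria}
\sum_n\gamma_n\E\|\nabla F_n(u_t,\hat v_{n,t})\|^2
=B_t+P_t+\frac12\sum_{n,i}\gamma_n\gamma_i\E\|a_{n,t}-a_{i,t}\|^2 .
\end{equation}
The last sum measures disagreement between clients. It need not vanish even at a minimizer of $F$.

\section{Convergence Analysis and Problem Formulation}
\subsection{Convergence Analysis}

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla F_n$ is $L$-Lipschitz, and the initial value of $F$ exceeds $\inf F$ by at most $\Delta$.
\end{assumption}
\begin{assumption}[Stochastic gradients]\label{a2}
Given the past and the pruned models, the clients' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.
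\end{assumption}
\begin{assumption}[Personal weights and heterogeneity]\label{a3}
For all $n,i,t$, we have $\rms{v_{n,t}}\le M$ and $\rms{a_{n,t}-a_{i,t}}\le H$.
\end{assumption}

Assumption~\ref{a3} follows, with $H=2G$, from the bounds on the whole model and the whole gradient assumed in \cite{tan}. It makes the last term of \eqref{eq:criteria} at most $H^2/2$. Throughout, $L,M>0$, and $C$ denotes a positive absolute constant that may change from line to line. Define
\begin{align*}
\rho_{n,t}&=\frac{q_{n,t}}{L\eta}+\frac{\eta\sigma^2}{LM^2},&
\psi_n&=\frac1T\sum_{t=1}^T(\rho_{n,t}+\rho_{n,t}^2),\\
V_t&=\sum_n\gamma_np_{n,t}\big[\sigma^2+(1-k_{n,t})(1-\gamma_n)^2H^2\big],&
\Gamma_t&=\delta_t^2H^2+L\eta V_t .
\end{align*}
The number $\rho_{n,t}$ measures the disturbance of a client's personal layers, and $\Gamma_t$ measures the error of aggregation. The interaction of pruning and sparsification is described by
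\begin{equation}\label{eq:Phi}
\Phi=\min_{S\subseteq\{1,\dots,N\}}\Big\{\gamma(S)^2+\frac1{\bar k}\sum_{n\notin S}\gamma_n\psi_n\Big\}.
\end{equation}

The upper bound takes three steps. Lemma~\ref{lem:masks} treats each mask separately. Proposition~\ref{prop:descent} gives a one-round inequality for a family of potentials, one for each set $S$. Theorem~\ref{thm:upper} sums it and picks the best $S$. Within a round we omit the index $t$.

\begin{lemma}\label{lem:masks}
Let Assumptions~\ref{a1}--\ref{a3} hold, and put $m=\sum_np_na_n$. Then
\begin{align}
\E[F_n(u,\hat v_n)-F_n(u,v_n)]
&\le q_nM\rms{\nabla_vF_n(u,v_n)}+\tfrac12q_nLM^2\label{eq:prune1}\\
&\le\tfrac\eta4\E\|b_n\|^2+\tfrac32q_nLM^2+q_n^2M^2/\eta .\label{eq:prune2}
\end{align}
Given the past and the pruned models, $D$ has mean $\bar k_tm$. Moreover,
\begin{equation}\label{eq:agg}
\rms{m-a}\le\delta H,\qquad \E\|D\|^2\le\bar k_t^2\,\E\|m\|^2+2\bar k_t(B+V).
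\end{equation}
\end{lemma}
\begin{proof}
Given the past, $\hat v_n-v_n$ has mean $-q_nv_n$ and second moment $q_n\|v_n\|^2$. Smoothness and the Cauchy--Schwarz inequality give \eqref{eq:prune1}. For \eqref{eq:prune2}, use $\rms{\nabla_vF_n(u,v_n)}\le\rms{b_n}+LM$ and $q_nM\rms{b_n}\le\frac\eta4\E\|b_n\|^2+q_n^2M^2/\eta$.

The positive and negative parts of $p-\gamma$ both have mass $\delta$. Hence $m-a$ is $\delta$ times a convex combination of differences $a_n-a_i$, which proves the first part of \eqref{eq:agg}. Similarly, $\rms{a_n-a}\le(1-\gamma_n)H$. The uploads are conditionally independent. That of client $n$ has mean $k_na_n$ and variance at most $k_n\sigma^2+k_n(1-k_n)\|a_n\|^2$. The second part now follows from $\E\|a_n\|^2\le2B+2(1-\gamma_n)^2H^2$ and $\sum_n\gamma_n^2k_n\le\bar k_t$.
\end{proof}

For a set $S$ of clients, define
\[
F_t^S=\sum_{n\notin S}\gamma_nF_n(u_t,v_{n,t})+\sum_{n\in S}\gamma_nF_n(u_t,v_{n,1}).
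\]
The personal weights of the clients in $S$ are frozen only in this potential. The algorithm is unchanged.

\begin{proposition}\label{prop:descent}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\eta\le1/(4L)$. For every $S$,
\begin{align*}
\E[F^S_{t+1}-F^S_t]\le{}&-\frac{3\eta}{16}\Big(\bar k_tB_t+\sum_{n\notin S}\gamma_n\E\|b_{n,t}\|^2\Big)\\
&+\frac{3\eta}2\Big(\bar k_t\Gamma_t+4\bar k_tL^2M^2\gamma(S)^2+L^2M^2\sum_{n\notin S}\gamma_n(\rho_{n,t}+\rho_{n,t}^2)\Big).
\end{align*}
\end{proposition}
\begin{proof}
After pruning, the gradient of the potential with respect to $u$ is $a+e$, where
\[
e=\sum_{n\in S}\gamma_n\big(\nabla_uF_n(u,v_{n,1})-a_n\big),\qquad\rms e\le2LM\gamma(S).
\]
By smoothness, the gradient step changes the expected potential by at most
\begin{equation}\label{eq:step}
\Big[-\eta\bar k_t\E\langle a+e,m\rangle+\frac{L\eta^2}2\E\|D\|^2\Big]
+\sum_{n\notin S}\gamma_n\Big[-\frac{7\eta}8\E\|b_n\|^2+\frac{L\eta^2\sigma^2}2\Big].
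\end{equation}
Put $e'=m-a$. We have $-2\langle a+e,m\rangle=\|e-e'\|^2-\|a+e\|^2-\|m\|^2$. By \eqref{eq:agg} and $L\eta\le1/4$, the first bracket divided by $\eta\bar k_t$ is at most
\[
\E\big[\|e\|^2+\|e'\|^2-\tfrac12\|a+e\|^2-\tfrac38\|a+e'\|^2\big]+\tfrac14B+L\eta V .
\]
Apply $\|a+e\|^2\ge\frac12\|a\|^2-\|e\|^2$ and the same inequality for $e'$. This gives the upper bound
\[
-\tfrac3{16}B+\tfrac32\E\big[\|e\|^2+\|e'\|^2\big]+L\eta V
\le-\tfrac3{16}B+\tfrac32\big(\Gamma+4L^2M^2\gamma(S)^2\big).
\]
For $n\notin S$, add the pruning cost \eqref{eq:prune2} to the second bracket of \eqref{eq:step}. The result is at most $-\frac{5\eta}8\E\|b_n\|^2+\frac{3\eta}2L^2M^2(\rho_n+\rho_n^2)$. Summing the contributions proves the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $\eta\le1/(4L)$. For every rate schedule and every $T\ge1$, Algorithm~1 satisfies $\G_T\le32\,\U_T$, where
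\begin{equation}\label{eq:U}
\U_T=\frac{\Delta}{\eta\bar kT}
+\frac1T\sum_{t=1}^T\frac{\bar k_t}{\bar k}\big(\delta_t^2H^2+L\eta V_t\big)
+L^2M^2\sum_n\gamma_n\psi_n+L^2M^2\Phi .
\end{equation}
\end{theorem}
\begin{proof}
For every $S$, the number $F_1^S$ is the initial value of $F$, and $F^S_{T+1}\ge\inf F$. Summing Proposition~\ref{prop:descent} over $t$ therefore gives
\[
\frac1T\sum_t\Big(\bar k_tB_t+\sum_{n\notin S}\gamma_n\E\|b_{n,t}\|^2\Big)
\le\frac{16\Delta}{3\eta T}+\frac8T\sum_t\bar k_t\Gamma_t
+8L^2M^2\Big(4\bar k\gamma(S)^2+\sum_{n\notin S}\gamma_n\psi_n\Big).
\]
To bound the base part of $\G_T$, take the minimizing set in \eqref{eq:Phi} and divide by $\bar k$. To bound the personal part, take $S=\emptyset$. Add the two bounds and use $\bar k\le1$.
\end{proof}

\begin{remark}[Comparison with \cite{tan}]\label{rem:old}
For $k=r=1$, $\sigma=0$ and $\eta<1/L$, the floor \eqref{eq:old} equals $2(L\eta-1)G^2<0$. Hence Theorem~1 of \cite{tan} fails for large $T$. Its proof inserts upper bounds into terms with a negative coefficient. It also uses $\E\|a_n-g_i^{\tt B}\|^2\le\sigma^2$ for $i\ne n$, an additional hypothesis that allows $H=\sigma$. With that hypothesis, and with the negative terms dropped, the argument gives the floor $2L_1M\sqrt q/\eta+3\sigma^2+2(1-k)G^2$.

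This repaired floor is below the trivial bound $\min\{G^2,L_1^2\}$ only if $k>1/2$ and $M\sqrt q<\eta L_1$. In that range the pruning terms of \eqref{eq:U} are of order
\[
\frac{qLM^2}\eta+\frac{q^2M^2}{\eta^2}\le(L\eta+q)\,\frac{L_1M\sqrt q}\eta ,
\]
and the other floor terms tend to zero with $\eta$. Theorem~\ref{thm:upper} is also informative for small $k$. Our step-size range is smaller by a constant factor than the range $\eta\le3/L$ of \cite{tan}. Some reduction is needed, since gradient descent on $Lu^2/2$ does not converge for $\eta\ge2/L$.
\end{remark}

\subsection{A Matching Lower Bound}
In this subsection the rates $k_n$ and $r_n$ are constant in time. The main task is to prove that the factor $1/\bar k$ in $\Phi$ is necessary.

We use two base weights $x$, kept near a circle, and four personal weights $z_j$, which relax to $1$. On a certain arc of the circle, a weight $z_j$ that has been pruned stays at $0$ and pushes $x$ counterclockwise. It recovers only after $x$ has left the arc. The four arcs cover the circle, so pruning keeps creating new pushes. Sparsification slows $x$, which makes each push last about $1/\bar k$ times longer.

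For $x\in\R^2$, let $(c_j,s_j)$, $j=1,\dots,4$, be the pairs $(x_1,x_2)$, $(x_2,-x_1)$, $(-x_1,-x_2)$, $(-x_2,x_1)$. Put $\beta(s)=(\frac14-s)_+^2$, and for $z\in\R^4$ define
\begin{align*}
U(x,z)&=\sum_{j=1}^4(1-z_j)^2\big[(6+c_j)(1+2z_j)-\beta(s_j)z_j\big],\\
f(x,z)&=200(\|x\|^2-1)^2+U(x,z),\qquad Q(z)=\sum_{j=1}^4(1-z_j)^2 .
\end{align*}
Let $\Omega=\{(x,z):\frac12\le\|x\|_\infty\le2,\ z\in[0,2]^4\}$, and let $\partial_\theta=-x_2\partial_{x_1}+x_1\partial_{x_2}$.

\begin{lemma}\label{lem:f}
The following statements hold on $\Omega$.
\begin{enumerate}
\item[(a)] $-\partial_{z_j}f=\mu_j(1-z_j)$, where $\mu_j=\beta(s_j)+3z_j(12+2c_j-\beta(s_j))$ and $\beta(s_j)+6z_j\le\mu_j\le102$.
\item[(b)] $\|\nabla_xU\|_1\le14Q\le56$.
\item[(c)] $Q/6\le-\partial_\theta f+3\|\nabla_zf\|_1$.
\item[(d)] If $|x_i|\ge\frac32$, then $x_i\partial_{x_i}f>0$. If $\|x\|_\infty\le\frac35$ and $|x_i|\ge\frac12$, then $x_i\partial_{x_i}f<0$.
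\end{enumerate}
\end{lemma}
\begin{proof}
On $\Omega$ we have $|c_j|,|s_j|\le2$, $|1-z_j|\le1$, $0\le\beta(s_j)\le6$ and $|\beta'(s_j)|\le\frac92$. Differentiation gives (a). The derivatives of the $j$th summand of $U$ in $c_j$ and $s_j$ have absolute values at most $5(1-z_j)^2$ and $9(1-z_j)^2$. This gives (b).

Since $\partial_\theta\|x\|^2=0$, $\partial_\theta c_j=-s_j$ and $\partial_\theta s_j=c_j$,
\[
-\partial_\theta f=\sum_j(1-z_j)^2\big[s_j(1+2z_j)+\beta'(s_j)c_jz_j\big]\ge\sum_j(1-z_j)^2(s_j-13z_j).
\]
By (a), $3|\partial_{z_j}f|\ge(1-z_j)^2(3\beta(s_j)+18z_j)$. Now (c) follows because $s+3\beta(s)\ge\frac16$ for all real $s$.

Finally, $\partial_{x_i}f=800(\|x\|^2-1)x_i+\partial_{x_i}U$. In the two cases of (d), we have $\|x\|^2-1\ge\frac54$ and $\|x\|^2-1\le-\frac7{25}$ respectively. The first term then has absolute value at least $112$, so by (b) it determines the sign.
\end{proof}

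Part (c) uses the same direction $\partial_\theta$ for all clients. It can therefore be averaged over them, and their pushes cannot cancel without leaving a large personal gradient.

\begin{proposition}\label{prop:ratchet}
Let $d^{\tt B}\ge2$, $d^{\tt P}\ge4$, $\eta\le1/(4L)$ and $\eta\sigma^2\le LM^2$. There is an $L$-smooth, $(LM/2)$-Lipschitz loss, depending only on $L$ and $M$, with the following property. Give this loss to all clients. For a suitable initial point and stochastic gradients satisfying Assumption~\ref{a2}, the initial gap is at most $LM^2$, we have $\|(u_t,v_{n,t})\|\le M$ surely, and for every $T$,
\begin{equation}\label{eq:ratchet}
L^2M^2\Phi\le C\Big(\G_T+L^2M^2\delta^2+\frac{LM^2}{\eta\bar kT}\Big).
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: the instance.}
Let $\tilde f$ be $f$ times a fixed smooth, compactly supported function that equals $1$ near $[-2,2]^6$. Then $\nabla\tilde f$ is Lipschitz. Fix an absolute constant $\lambda\in(0,1/102]$ such that $\lambda\tilde f$ is $1$-smooth, $\frac1{10}$-Lipschitz and bounded by $1$ in absolute value. Put $\ell=M/5$ and $h=\lambda L\eta$. Let $\ell x$ be the first two base coordinates and $\ell z_n$ the first four personal coordinates of client $n$. Set
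\[
F_n=\lambda L\ell^2\tilde f(x,z_n).
\]
Start from $x=(1,0)$ and $z_n=(1,1,1,1)$, with all other coordinates zero. The claims on smoothness, the Lipschitz constant and the gap follow.

Base gradients are exact. With $+$ marking the next round, this gives
\begin{equation}\label{eq:x}
x_i^+=x_i-h\sum_n\gamma_n(\mathbf k_n)_i\,\partial_{x_i}f(x,\hat z_n).
\end{equation}
For one client, an exact personal step would lead to $y_j=\hat z_j+h\mu_j(1-\hat z_j)$. This lies between $\hat z_j$ and $1$. Put $\varepsilon=\eta^2\sigma^2/M^2\le\frac14$. With probability $1-\varepsilon$, let $z_j^+=y_j$. Otherwise draw $z_j^+$ from $\{0,2\}$ with mean $y_j$. These choices are independent across coordinates and clients. They define stochastic partial derivatives $\ell(\hat z_j-z_j^+)/\eta$ that are unbiased, with total variance at most $4\varepsilon\ell^2/\eta^2\le\sigma^2$. Note that $q_n+\varepsilon=L\eta\rho_n$.

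All states stay in $\Omega$. This is clear for $z_n$. In \eqref{eq:x}, each $x_i$ moves by at most $\frac1{10}$. By Lemma~\ref{lem:f}(d), $|x_i|$ cannot increase when $|x_i|\ge\frac32$, so $\|x^+\|_\infty\le2$. If $\|x\|_\infty\ge\frac35$, then $\|x^+\|_\infty\ge\frac12$. Otherwise a coordinate with $|x_i|\ge\frac12$ cannot move towards zero, again by (d). On $\Omega$ the squared norm of a client's model is at most $24\ell^2\le M^2$.

\emph{Step 2: the speed of the base weights.}
Put $Q_n=Q(\hat z_n)$, $\bar Q=\sum_n\gamma_nQ_n$ and
\[
Y^2=\Big\|\sum_n\gamma_n\nabla_xf(x,\hat z_n)\Big\|^2+\sum_n\gamma_n\|\nabla_zf(x,\hat z_n)\|^2 .
\]
Then $\bar Y^2:=\frac1T\sum_t\E Y_t^2$ equals $\G_T/(\lambda L\ell)^2$. Average Lemma~\ref{lem:f}(c) over the clients, using $\|x\|\le3$ and $\|\nabla_zf\|_1\le2\|\nabla_zf\|$. This yields
\begin{equation}\label{eq:Q}
\bar Q\le54Y .
\end{equation}
By Lemma~\ref{lem:f}(b), $\nabla_xf(x,\hat z_n)$ differs from its $\gamma$-average by at most $14(Q_n+\bar Q)$ in the $\ell_1$ norm. Also $\sum_np_nQ_n\le\bar Q+4\delta$. Let $\hat\E$ denote expectation given the past and the pruned models. Then \eqref{eq:x} and \eqref{eq:Q} imply
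\begin{equation}\label{eq:speed}
\hat\E\|x^+-x\|_1\le h\bar k\sum_np_n\|\nabla_xf(x,\hat z_n)\|_1\le CL\eta\bar k\,(Y+\delta).
\end{equation}

\emph{Step 3: counting weights held at zero.}
Fix a client $n$. Put $\varphi(s)=(s-\frac14)_+$ and
\[
\Lambda=\sum_j\varphi(s_j)\mathbf 1\{z_j=0\}\in[0,4].
\]
Write $\hat\Lambda$ and $\Lambda^+$ for its values after pruning and after the round. Choose $j_*$, as a function of $x$, with $s_{j_*}=\|x\|_\infty$. Then $\varphi(s_{j_*})\ge\frac14$ and $\varphi(s_{j_*}^+)\ge\frac18$.

Pruning decreases no summand of $\Lambda$. Moreover, $z_{j_*}=0$ implies $Q_n\ge1$. Hence
\[
\E[\hat\Lambda-\Lambda]\ge\frac{q_n}4\Pr(z_{j_*}\ne0)\ge\frac{q_n}4\,\E(1-Q_n)_+ .
\]

Now consider the gradient step. If $\hat z_j=0$ and $\varphi(s_j)>0$, then $\beta(s_j)=0$, so $\mu_j=0$, $y_j=0$ and $z_j^+=0$. Thus a positive summand keeps its indicator and decreases by at most $\|x^+-x\|_1$. There are at most $Q_n$ positive summands. If $\hat z_{j_*}\ne0$, the summand $j_*$ is zero, and it becomes at least $\frac18$ when $z_{j_*}^+=0$. The conditional probability of this event is at least
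\[
\varepsilon\Big(1-\frac{y_{j_*}}2\Big)\ge\frac\varepsilon2\big(1-|1-\hat z_{j_*}|\big)\ge\frac\varepsilon4(1-Q_n)_+ .
\]
If $\hat z_{j_*}=0$, then $(1-Q_n)_+=0$. Combining these facts gives
\begin{equation}\label{eq:count}
\frac{L\eta\rho_n}{32}(1-\E Q_n)\le\E[\Lambda^+-\Lambda]+\E\big[Q_n\|x^+-x\|_1\big].
\end{equation}

\emph{Step 4: summation.}
Let $S_0$ be the set of clients with $\frac1T\sum_t\E Q_{n,t}>\frac12$. By \eqref{eq:Q}, $\gamma(S_0)\le108\bar Y$. Put $R=\sum_{n\notin S_0}\gamma_n\rho_n$. Average \eqref{eq:count} over $t$ and sum over $n\notin S_0$ with weights $\gamma_n$. The terms in $\Lambda$ telescope, and \eqref{eq:Q} and \eqref{eq:speed} give
\[
\frac{L\eta R}{64}\le\frac4T+CL\eta\bar k\,(\bar Y^2+\delta^2).
\]
Take $S=S_0\cup\{n:\rho_n>1\}$. Then $\gamma(S)\le\gamma(S_0)+\min\{1,R\}$, and $\psi_n\le2\rho_n$ outside $S$. Therefore
\[
\Phi\le2\gamma(S_0)^2+\frac{4R}{\bar k}\le C\Big(\bar Y^2+\delta^2+\frac1{L\eta\bar kT}\Big),
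\]
which is \eqref{eq:ratchet}.
\end{proof}

\begin{remark}
This instance has a Lipschitz loss, bounded stochastic gradients and surely bounded weights. It therefore satisfies the stated assumptions of \cite{tan} as well as ours. For $\sigma=0$, all gradients are exact.
\end{remark}

The other terms of \eqref{eq:U} are attained by one-dimensional losses. Let $\G_T^\star$ be the supremum of $\G_T$ for Algorithm~1 over all losses, stochastic gradients and initial points that satisfy Assumptions~\ref{a1}--\ref{a3} with the given constants.

\begin{theorem}\label{thm:lower}
Fix any $N$, weights $\gamma_n$ and constant rates $k_n,r_n$. Let $d^{\tt B}\ge2$ and $d^{\tt P}\ge4$. Suppose that
\[
\eta\le\frac1{4L},\qquad\eta\sigma^2\le LM^2,\qquad T\ge\frac1{L\eta\bar k},\qquad
\Delta\ge LM^2\Big(1+\sum_n\gamma_n\rho_n^2\Big),
\]
and that $H\ge LM$ or $N=1$. Then
\[
\U_T/C\le\G_T^\star\le32\,\U_T .
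\]
The worst-case floor, that is, the supremum of $\limsup_{T\to\infty}\G_T$ over the same instances, is within absolute constant factors of
\[
\delta^2H^2+L\eta V+L^2M^2\Big(\sum_n\gamma_n\psi_n+\Phi\Big).
\]
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. We show that each term of $\U_T$ is at most $C\G_T^\star$. We use the following fact. If $0<\alpha\le\frac14$, $T\ge1/\alpha$ and $e_t,\nu\ge0$, then
\begin{equation}\label{eq:rec}
e_{t+1}\ge(1-3\alpha)e_t+\nu\ \text{ for all }t\quad\Longrightarrow\quad\frac1T\sum_{t=1}^Te_t\ge\frac\nu{12\alpha}.
\end{equation}
Indeed, $e_t\ge\frac\nu{3\alpha}(1-\exp(-3/2))\ge\frac\nu{4\alpha}$ whenever $t-1\ge T/2$, and at least $T/3$ indices qualify. In (i)--(iii), each loss depends on one coordinate, and the other coordinates are zero. Gradients are exact unless noise is specified.

\emph{(i) The transient term.}
Let $g^2=\Delta/(4\eta\bar kT)$. Give every client the loss in $u$ with derivative $\max\{-g,\min\{Lu,g\}\}$, and start at $u_1=g/L+2\eta\bar kTg$. The gap is $g^2/(2L)+2\eta\bar kTg^2\le\Delta$. Each step has expected length at most $\eta\bar kg$. By Markov's inequality, with probability at least $\frac12$ the derivative equals $g$ in all $T$ rounds. Hence $\G_T^\star\ge\Delta/(8\eta\bar kT)$.

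\emph{(ii) The aggregation terms.}
For signs $\epsilon_n$, put $\zeta_n=\frac H2(\epsilon_n-\sum_i\gamma_i\epsilon_i)$ and $F_n=\frac L2u^2+\zeta_nu$. Add independent noise $\pm\sigma$ with equal probabilities, and start at $u_1=0$. The gap is zero and $|a_n-a_i|\le H$. Put $\alpha=L\eta\bar k$ and $\bar\zeta=\sum_np_n\zeta_n$. Given the past, $a_{t+1}=Lu_{t+1}$ has mean $(1-\alpha)a_t-\alpha\bar\zeta$ and variance
\[
L\eta\alpha\sum_n\gamma_np_n\big[\sigma^2+(1-k_n)(a_t+\zeta_n)^2\big].
\]
It follows that $\bar\zeta\,\E a_t\le0$ and $|\E a_{t+1}|=(1-\alpha)|\E a_t|+\alpha|\bar\zeta|$. By \eqref{eq:rec} and Jensen's inequality, $\G_T\ge\bar\zeta^2/144$. Taking $\epsilon_n$ to be the sign of $p_n-\gamma_n$ gives $\bar\zeta=\delta H$.

Next, $\bar\zeta\,\E a_t\le0$ and $(a_t+\zeta_n)^2\ge\frac12\zeta_n^2-a_t^2$ imply
\[
B_{t+1}\ge(1-3\alpha)B_t+L\eta\alpha\sum_n\gamma_np_n\big[\sigma^2+\tfrac12(1-k_n)\zeta_n^2\big].
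\]
For uniformly random signs, the mean of $\zeta_n^2$ is at least $(1-\gamma_n)^2H^2/4$. So some choice of signs makes the last sum at least $V/8$. Then \eqref{eq:rec} gives $\G_T\ge L\eta V/96$.

\emph{(iii) The personal term.}
Give client $n$ a loss $\frac L2(v-v^*)^2$, chosen separately for each client. Omit the index $n$, and put $\pi=q/(L\eta)$ and $e_t=\E(\hat v_t-v^*)^2$.

Suppose first that $\pi\le1$, so that $r(1-L\eta)^2\ge1-3L\eta$ and $r\ge\frac34$. There are two options.
\begin{itemize}
\item Take $v_1=v^*=M$. Then $v_t\in[0,M]$ and $e_{t+1}=r(1-L\eta)^2e_t+qM^2$. By \eqref{eq:rec}, the average of $e_t$ is at least $\pi M^2/12$.
\item Take $v_1=v^*=0$ and noise $\pm\sigma$. By induction, $\E v_t^2\le\eta\sigma^2/L\le M^2$. Also $e_{t+1}=r(1-L\eta)^2e_t+r\eta^2\sigma^2$, so the average of $e_t$ is at least $\eta\sigma^2/(16L)$.
\end{itemize}
Since $\rho\le2$, one of the two averages is at least $M^2\psi/C$.

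If $\pi>1$, take $v_1=0$ and $v^*=\pi M/2$. Then $\rms{v_{t+1}}\le\sqrt r\,\rms{v_t}+qM/2$, which keeps $\rms{v_t}\le M$. Also $\E\hat v_{t+1}=r[(1-L\eta)\E\hat v_t+L\eta v^*]$, and $r(1+L\eta)\le1$ keeps $\E\hat v_t\le v^*/2$. Thus $e_t\ge\pi^2M^2/16$, while $\psi\le6\pi^2$.

The total gap is at most $\frac18LM^2\sum_n\gamma_n\rho_n^2\le\Delta$. Hence $\G_T^\star\ge L^2M^2\sum_n\gamma_n\psi_n/C$.

\emph{(iv) The interaction term.}
The instance of Proposition~\ref{prop:ratchet} is admissible, because $\Delta\ge LM^2$ and because $H\ge LM$ or $N=1$. In both cases $LM\delta\le H\delta$. By (i) and (ii), the right-hand side of \eqref{eq:ratchet} is at most $C\G_T^\star$.

The instances in (ii)--(iv) do not depend on $T$. Letting $T\to\infty$ in their bounds proves the statement on the floor.
\end{proof}

\begin{corollary}\label{cor}
In Theorem~\ref{thm:lower}, let $\gamma_n=1/N$, $k_n=k$ and $r_n=r$. The worst-case floor is
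\begin{equation}\label{eq:floor}
\Theta\Big(L^2M^2\Big[\min\Big\{1,\frac\rho k\Big\}+\rho^2\Big]+\frac{L\eta(1-k)(N-1)^2H^2}{N^3}\Big),
\qquad\rho=\frac{1-r}{L\eta}+\frac{\eta\sigma^2}{LM^2}.
\end{equation}
\end{corollary}
\begin{proof}
Here $\delta=0$. Since $s^2+1-s\ge\frac34$, the number $\Phi$ lies between $\frac34\min\{1,\psi/k\}$ and $\min\{1,\psi/k\}$. Considering $\rho\le1$ and $\rho>1$ separately shows that $\psi+\Phi$ has the order of the square bracket. The term $L\eta\sigma^2/N$ is at most $L^2M^2\psi$.
\end{proof}

\begin{remark}[No additive bound is tight]
Take $N=1$ and $\sigma=0$, so that by \eqref{eq:criteria} our measure is that of \cite{tan}. Let $k=\rho$ be small. Sparsification alone has floor zero, and pruning alone has floor $\Theta(\rho L^2M^2)$. Together they have floor $\Theta(L^2M^2)$. Hence no expression $\Psi_1(r)+\Psi_2(k)$ describes the floor up to constant factors.
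\end{remark}

\subsection{Problem Formulation}
In \cite{tan}, the rates are chosen to minimize a weighted sum of terms $\theta_1\sqrt{1-r_{n,t}}-\theta_2k_{n,t}$ under latency, energy and bandwidth constraints. Our results suggest minimizing $\U_T$ under the same constraints. Among feasible constant rates covered by Theorem~\ref{thm:lower}, a minimizer of $\U_T$ minimizes the true worst-case error up to an absolute factor.

The new objective differs in two ways. First, unequal sparsification rates cost $\delta^2H^2$, which an objective linear in the $k_n$ cannot detect. Second, the cost of a pruning allocation depends on the uplink. For example, take equal weights, a common rate $k$, $\sigma=0$ and $\sum_n\rho_n=1$. Spreading the pruning evenly gives $\sum_n\gamma_n\psi_n+\Phi=\Theta(\min\{1,1/(Nk)\})$. Assigning it all to one client gives $\Theta(1/N)$. The two allocations are comparable for $k=1$, but differ by a factor of order $N$ for $k\le1/N$.

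\subsection{Algorithm Design}
For $\eta\le1/(4L)$, we have $\rho\ge\max\{4q,\,2\sigma\sqrt q/(LM)\}$. So for every step size covered by Corollary~\ref{cor}, the worst-case floor of Algorithm~1 is at least
\begin{equation}\label{eq:tuned}
\frac1C\min\Big\{L^2M^2,\ \frac{L^2M^2q+LM\sigma\sqrt q}{k}\Big\}.
\end{equation}
Two familiar devices avoid this loss: holding masks for several steps \cite{huang,zhou,deng} and rescaling the uploads. The resulting floor has the order known from \cite{lin}. We include the proof to compare the two algorithms under identical assumptions and budgets, with no dense copy of the personal weights.

\medskip
\noindent\textbf{Algorithm 2.} Fix constant rates $k_n>0$ and $r_n\ge r_0>0$, an integer $\tau$, and $\eta=1/(L\tau)$. Draw new pruning masks only at the start of each epoch of $\tau$ rounds. Proceed as in Algorithm~1, with the updates
\[
v_{n,t+1}=\hat v_{n,t}-\eta\,\mathbf r_{n,t}\odot g^{\tt P}_{n,t},\qquad
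u_{t+1}=u_t-\eta\sum_n\frac{\gamma_n}{k_n}\,\mathbf k_{n,t}\odot g^{\tt B}_{n,t}.
\]

\begin{theorem}\label{thm:held}
Put $\omega=1+\sum_n\gamma_n^2/k_n$, $W=\omega\sigma^2+(\omega-1)H^2$ and $Z=L^2M^2\sum_n\gamma_nq_n$. Suppose that Assumptions~\ref{a1}--\ref{a3} hold for Algorithm~2, that $\tau\ge4\omega$, and that $\tau$ divides $T$. Then
\[
\G_T\le\frac C{r_0}\Big(\frac{L\Delta\tau}T+\frac W\tau+\frac Z{r_0}\Big).
\]
\end{theorem}
\begin{proof}
Use the squared norm $\|u\|^2+\sum_n\gamma_n\|v_n\|^2$ for the joint model. The conditional mean of the update direction has mean square $A_t=B_t+\sum_n\gamma_n\E\|\mathbf r_{n,t}\odot b_{n,t}\|^2$. As in Lemma~\ref{lem:masks}, its expected conditional variance is at most $2(\omega-1)A_t+2W$. Fix an epoch, let $\bar A$ be the average of $A_t$ over it, and put $X=\bar A+W/\tau+Z$. By smoothness and $L\eta\omega\le\frac14$, the gradient steps of the epoch decrease $\E F$ by at least $(\frac34\bar A-W/\tau)/L$.

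Let $w^\circ$ be the model at the start of the epoch, before pruning. Let $b_n^\circ$ be its personal gradients, and put $P^\circ=\sum_n\gamma_n\E\|b_n^\circ\|^2$. Split the displacement from $w^\circ$ into the pruning step, the conditional means and a martingale. Throughout the epoch this gives
\[
\sum_n\gamma_n\E\|b_{n,t}-b_n^\circ\|^2\le3\Big(Z+\bar A+\frac{2\omega\bar A+2W}\tau\Big)\le6X .
\]
The masks of the epoch are independent of $w^\circ$, so
\[
r_0P^\circ\le\sum_n\gamma_n\E\|\mathbf r_{n,t}\odot b_n^\circ\|^2\le2A_t+12X .
\]
Averaging over the epoch gives $P^\circ\le14X/r_0$. Since $P_t\le2P^\circ+12X$, the average of $B_t+P_t$ is at most $41X/r_0$.

By \eqref{eq:prune1}, the one pruning step increases $L\,\E F$ by at most $\sqrt{ZP^\circ}+Z\le X/4+15Z/r_0$. Let $\Delta_e$ be the net decrease of $\E F$ over the epoch. Combining the two changes gives $X/2\le L\Delta_e+2W/\tau+16Z/r_0$. Average over the $T/\tau$ epochs and use $\sum_e\Delta_e\le\Delta$.
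\end{proof}

\begin{remark}
For fixed $r_0$ and $T=\tau^2$, the bound is $O(T^{-1/2})+O(Z)$. Unlike \eqref{eq:tuned}, the limit depends on neither $k$ nor $\sigma$. The order $Z$ cannot be improved. For $F_n=\frac L2\|v-M\mathbf 1/\sqrt{d^{\tt P}}\|^2$, every $v$ with at most $r_nd^{\tt P}$ nonzero entries has squared gradient at least $q_nL^2M^2$.
\end{remark}

\section{Extensions and Future Works}
The interaction term does not rely on random selection of the uploaded coordinates. Nor does it rely on disagreement between the clients.

\begin{proposition}\label{prop:robust}
Let $\sigma=0$, $\eta\le1/(4L)$, $d^{\tt B}\ge2$ and $d^{\tt P}\ge4$, and let all clients use the rates $k$ and $r<1$. In each of the following settings, there is an instance with a common $L$-smooth loss and $\|v_{n,t}\|\le M$ on which Algorithm~1 satisfies
\[
\liminf_{T\to\infty}\G_T\ge\frac{L^2M^2}C\min\Big\{1,\frac{q}{L\eta k}\Big\}.
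\]
\begin{enumerate}
\item[(a)] The $kd^{\tt B}$ uploaded coordinates are chosen by an arbitrary rule based on the current and past states, such as Top-$k$.
\item[(b)] The masks are random, and Assumption~\ref{a3} is required to hold with $H=CLM/(q\sqrt{d^{\tt P}})$.
\end{enumerate}
\end{proposition}
\begin{proof}
For equal rates and any client weights, $\delta=0$ and $\Phi\ge\frac34\min\{1,\rho/k\}$. So it suffices to establish \eqref{eq:ratchet} in each setting.

(a) Take disjoint sets $I_1,I_2$ of $d'=\lfloor d^{\tt B}/2\rfloor$ base coordinates each. Define $x_i=\sum_{j\in I_i}u_j/(\ell\sqrt{d'})$ in Proposition~\ref{prop:ratchet}. Then \eqref{eq:x} holds with $(\mathbf k_n)_i$ replaced by the selected fraction of $I_i$, which is at most $\min\{1,3k\}$. The invariance of $\Omega$ is unaffected, and \eqref{eq:speed} holds with an extra factor $3$. The rest of the proof does not use the law of $\mathbf k_n$.

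(b) Take $J=\lfloor d^{\tt P}/4\rfloor$ disjoint blocks $v^{(m)}$ of four personal coordinates. Put $z^{(m)}=\sqrt Jv^{(m)}/\ell$, start every block at $(1,1,1,1)$, and use the loss $\frac1J\sum_m\lambda L\ell^2\tilde f(x,z^{(m)})$. This scaling preserves the smoothness and norm bounds. Each block evolves, and contributes to $\G_T$, like a client of weight $\gamma_n/J$ in Proposition~\ref{prop:ratchet}. That proof did not use independence between the masks of different clients, so it applies.

It remains to bound the heterogeneity. Call the number of consecutive rounds in which a coordinate has been kept, counting back from the current one, its age. The value of $\hat z_j^{(m)}$ is determined by $j$, its age and the history of $x$, in the same way for all clients and blocks. A coordinate has age $l$ with probability at most $r^l$. In one round, two given coordinates of a client are both kept with probability at most $r^2$, and both pruned with probability at most $q^2$. Their indicators of age $l$ are therefore nonpositively correlated. So the fraction of a client's blocks whose $j$th coordinate has age $l$ has standard deviation at most $r^{l/2}/\sqrt J$. Its mean is the same for all clients. Each summand of $U$ has $x$-gradient of norm at most $14$ on $\Omega$. Hence
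\[
\rms{a_{n,t}-a_{i,t}}\le\frac{CLM}{\sqrt J}\sum_{l\ge0}r^{l/2}\le\frac{CLM}{q\sqrt{d^{\tt P}}}.\qedhere
\]
\end{proof}

Several cases remain open. Theorem~\ref{thm:upper} allows time-varying rates, but we have proved it tight only for constant ones. For unequal rates and $H<LM$, the worst case may be smaller than \eqref{eq:U}. The lower bounds concern the update of Algorithm~1 and do not cover error feedback. Magnitude pruning also needs a separate analysis, because both of our bounds use the randomness of the pruning mask.

\section{Conclusions}
We have bounded the error of federated learning with randomly pruned personal layers and sparsified base gradients for arbitrary rate schedules. Under the conditions of Theorem~\ref{thm:lower}, the bound is the worst case up to an absolute constant. Pruning disturbs the personal layers, and sparsification slows the response of the base layers, so that the floor depends on the ratio $(1-r)/k$. Rate allocation for this algorithm should account for that ratio. Holding the masks and rescaling the uploads removes it.

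\end{document}
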